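# A windowed linear programming approach to decentralised detection of events with long-range influence

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies decentralised event detection in a planar wireless sensor network (WSN) in which every event influences every sensor node. We assume a quasi-uniform deployment, bounded nonnegative amplitudes, and an influence law that is a mixture of Gaussians satisfying a doubling condition. This covers the power laws $(1+|x|^2/\sigma^2)^{-\alpha/2}$ for all $\alpha>0$, including the non-summable inverse-square law. We propose a windowed linear programming (WLP) algorithm. If the density of events in every $\ell\times\ell$ cell is below a small constant, then $O(\ell\log(\ell/\varepsilon))$ communication rounds give amplitude error $O(\ell\theta)+\varepsilon$, where $\theta$ bounds the noise. The guarantee is independent of the network size, and holds outside a boundary strip of width $O(\ell\log(\ell/\varepsilon))$. On a grid, any fixed density below one is allowed. For power laws on a grid, we prove that the order $\log(1/\varepsilon)$ is optimal. We also prove there that linear algorithms, and all algorithms for non-sparse events, need polynomially many rounds: in $1/\varepsilon$ when $\alpha>2$, and in the network size when $\alpha\le2$.

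**Keywords:** wireless sensor network; decentralised optimisation; event detection; linear programming; long-range influence.

## 1 Introduction

A decentralised detection algorithm scales well only if a sensor node can reach its decision from nearby readings. Yuan et al. (2015) obtained such an algorithm by placing the candidate events at the sensor positions and modelling detection as an $\ell_1$ linear program. Their convergence analysis needs a strictly diagonally dominant influence matrix. More fundamentally, their model assumes that an event has *no influence beyond the communication range*.

Their first motivating application, the detection of radioactive sources, does not have this property. An inverse-square influence is not summable in the plane. At a fixed density of sources, the distant sources together contribute an amount that grows without bound with the network, so cutting off the influence leaves an unbounded modelling error. This paper asks whether scalable decentralised detection is possible at all for such events.

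Existing locality theory does not answer the question. The inverse of a well-conditioned banded matrix decays exponentially (Demko et al., 1984). Decay of order $|x|^{-\alpha}$ passes to the inverse when $\alpha$ exceeds the dimension (Jaffard, 1990). The closest work is that of Cheng et al. (2019), who develop distributed reconstruction for such matrices without diagonal dominance. Their reconstruction is linear and needs $\alpha>2$ in the plane. Exponential screening is known for Green's functions of local elliptic operators (Schäfer et al., 2021), a class that does not contain our power laws. Guarantees for $\ell_1$ recovery of separated sources, such as those of Bernstein et al. (2020), concern a centralised program.

We show that sparsity makes the problem exponentially local, for every power law. Each node solves a small linear program with a smoothly weighted objective, in which an unknown polynomial stands for all distant events. The table gives the rounds needed for error $\varepsilon$ at the centre of a sufficiently large grid of $L$ nodes, with noiseless readings and fixed sparsity parameters.

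| Events | Algorithm | $0<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| arbitrary | any | $L^{\Omega(1)}$ | $\Omega(\varepsilon^{-1/(\alpha-2)})$ |
| sparse | linear | $L^{\Omega(1)}$ | $\Omega(\varepsilon^{-1/(\alpha-2)})$ |
| sparse | best possible, attained by WLP | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

The entries $L^{\Omega(1)}$ hold already for a small constant $\varepsilon$. At small event density, the upper bound also holds on irregular deployments. It needs neither diagonal dominance nor any spacing between events beyond that of the nodes.

Several ingredients are borrowed.

- Replacing a far field by a polynomial comes from the fast multipole method (Greengard and Rokhlin, 1987).
- That $\ell_1$ minimisation separates a sparse signal from a slowly varying one is Logan's phenomenon (Donoho and Logan, 1992).
- Interior tomography combines analyticity of the exterior contribution with a structural prior (Katsevich et al., 2012; Klann et al., 2015; Ward et al., 2015).
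- Our windows are a form of the Ehrenpreis cutoffs (Hörmander, 1983).

The main new step is a reverse Hölder inequality for the recovery error, inequality (9) below. It holds on irregular point sets and needs no summability of the influence.

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the recovery guarantees and Section 5 the lower bounds. Section 6 returns to radioactive sources, and Section 7 concludes. The technical estimates are proved in two appendices.

## 2 Problem formulation

Sensor nodes lie at positions $X=\{x_1,\dots,x_L\}$ in a convex sensing field $\Omega\subset\mathbb R^2$. In one round, each node may send a message to all nodes within a fixed range $r_C$. Message length is not restricted, and we count transmitted scalars separately. Each node knows its position, its reading and the model parameters. We write $Q_r=[-r,r]^2$ and $\hat U(\xi)=\int U(x)e^{-\mathrm i\xi\cdot x}dx$.

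**(A1)** *Distinct nodes are at distance at least $1$. Every point of $\Omega$ is within distance $\rho$ of a node, where $\rho\ge1$ and $r_C\ge3\rho$.*

Nodes at distance $D$ are then joined by $O(1+D)$ hops. To see this, mark points at spacing at most $\rho$ on the segment between them, and take the nearest node to each.

**(A2)** *A unit event at $x_j$ has influence $f_{ij}=f(x_i-x_j)$ at $x_i$, where, for a probability measure $\nu$ on $(0,\infty)$,*

$$f(x)=\int e^{-t|x|^2}d\nu(t),\qquad \hat f(\xi)=\int\frac{\pi}{t}e^{-|\xi|^2/4t}d\nu(t).\tag{1}$$

*Moreover, $\hat f(\xi/2)\le C_f\hat f(\xi)$ for $0<|\xi|\le1$.*

The function $\hat f$ is positive and radially decreasing, with integral $4\pi^2$. It may be infinite at the origin. The doubling condition is automatic for integrable mixtures, such as a single Gaussian, because $\hat f$ is then continuous. Assumption (A2) also covers every power law

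$$f(x)=(1+|x|^2/\sigma^2)^{-\alpha/2},\qquad\alpha,\sigma>0.\tag{2}$$

Here $\nu$ is a gamma distribution, and in terms of the modified Bessel function $K_\mu$,

$$\hat f(\xi)=C_{\alpha,\sigma}|\xi|^{\mu}K_\mu(\sigma|\xi|),\qquad\mu=\alpha/2-1.\tag{3}$$

Near the origin this has order $|\xi|^{\alpha-2}$, $\log(1/|\xi|)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. The doubling condition follows.

**(A3)** *The true amplitudes satisfy $0\le c^0_j\le1$, and an event occurs at $x_j$ when $c_j^0>0$. The readings are*

$$b_i=\sum_{j=1}^Lf_{ij}c^0_j+e_i,\qquad|e_i|\le\theta.\tag{4}$$

For a positive integer $\ell$, the *cells* are the squares $\ell(k+[0,1)^2)$ with $k\in\mathbb Z^2$. We call $\mathbf c^0$ *$(p,\ell)$-sparse* if each cell contains at most $p\ell^2$ events. The events may cluster arbitrarily inside a cell, and their total number may be proportional to $L$.

Throughout, $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $f$ and $\rho$.

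## 3 Decentralised algorithm

Fix a cell and move the origin to its lower left corner. For a target accuracy $\varepsilon\in(0,1/2]$, set

$$\lambda=A\ell,\qquad n=\lceil B\log(\ell/\varepsilon)\rceil,\qquad R=(n+1)\lambda.$$

The constants $A$ and $B$ are chosen in Section 4. Let $\chi(t)=6(t-\sin t)/t^3$. This function satisfies $0<\chi\le\chi(0)=1$ and is comparable to $(1+t^2)^{-1}$. For $x=(x^{(1)},x^{(2)})$ and $z\in\mathbb R^2$, define

$$\chi_z(x)=\prod_{k=1}^2\chi\Big(\frac{x^{(k)}-z^{(k)}}{\lambda}\Big),\qquad
\varphi(x)=\mathbf 1_{Q_R}(x)\prod_{k=1}^2\cos^{n+1}\Big(\frac{\pi x^{(k)}}{2R}\Big),\qquad w=\varphi\chi_0.\tag{5}$$

Let $J=\{j:x_j\in Q_{12R}\}$. The windowed linear program has variables $c_j$ for $j\in J$, and $\gamma_\beta$ for multi-indices $|\beta|\le n$:

$$\begin{aligned}
\min\quad&\sum_{j\in J}w(x_j)c_j\\
\text{s.t.}\quad&\Big|b_i-\sum_{j\in J}f_{ij}c_j-\sum_{|\beta|\le n}\gamma_\beta(x_i/R)^\beta\Big|\le\theta+R^42^{-n},&&x_i\in Q_R,\\
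&0\le c_j\le1,&&j\in J,\\
&|\gamma_\beta|\le R^3,&&3\le|\beta|\le n.
\end{aligned}\tag{6}$$

The coefficients of degree at most two are left free. They absorb the part of the far field that grows with $L$.

---

**Algorithm 1** Windowed linear programming (WLP) at node $i$

**Require:** position $x_i$, reading $b_i$, law $f$, parameters $\theta,\ell,\lambda,n$

1. Flood the record $(x_i,b_i)$ for $O(R)$ hops, enough to reach all nodes within distance $20R$. Forward each record of another node at most once.
2. Form and solve (6) for the cell containing $x_i$.
3. Return the component $c_i^*$ of the solution.

---

The algorithm takes $O(R)$ rounds, and each node transmits $O(R^2)$ scalars in total. The program has $O(R^2)$ variables and constraints. None of these quantities depends on $L$.

## 4 Recovery property of WLP

We first treat irregular deployments with a small density of events. We then show that on a grid the density may be arbitrarily close to one.

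**Theorem 1:** *Assume (A1)–(A3). There are positive constants $p_0,A,B,C$, depending only on $f$ and $\rho$, with the following property. If $\mathbf c^0$ is $(p_0,\ell)$-sparse and $Q_R\subset\Omega$, then (6) has an optimal solution, and every optimal solution satisfies*

$$\Big(\sum_{x_j\in Q_\ell}|c_j^*-c_j^0|^2\Big)^{1/2}\le C\ell\theta+\varepsilon.\tag{7}$$

*Thus WLP attains this accuracy in $O(\ell\log(\ell/\varepsilon))$ rounds, for every network size.*

**Proof:** Put $\tau=R^72^{-n}$ and $\eta=\theta+\tau$. We take $A$ large, and then $B$ large enough that $n\ge6$ and $\tau\le1$. The constants in (8)–(12) do not depend on $A$ or $B$.

By Lemma 8, the true amplitudes together with a suitable polynomial are feasible. The objective is nonnegative, so an optimum exists. We may assume $\theta\le1$, since otherwise (7) is trivial.

Let $h_j=c_j^*-c_j^0$ for $j\in J$. Let $y_j=w(x_j)h_j$, extended by zero to the other nodes. Optimality gives $\sum_jy_j\le0$, so

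$$\|y\|_1\le2\|y^-\|_1.\tag{8}$$

The negative part $y^-$ is supported on the set $S$ of events in $Q_R$.

The key estimate, proved in Appendix A.III, is that the error cannot concentrate on a few nodes. For every $z\in\mathbb R^2$,

$$\|\chi_zy\|_2\le\frac C\lambda\|\chi_zy\|_1+C\lambda\eta\,\chi_0(z).\tag{9}$$

For a sequence $a$, define $\mathcal N(a)=\lambda^{-1}\int\|\chi_za\|_2\,dz$. The integrals $\int\chi_z(x)dz$ and $\int\chi_z(x)^2dz$ are fixed multiples of $\lambda^2$. Integrating (9) therefore gives

$$\mathcal N(y)\le C\|y\|_1+C\lambda^2\eta.\tag{10}$$

Suppose a set $Y$ has at most $p\ell^2$ points in each cell. Since $\chi_z$ varies by a bounded factor on a cell, $\|\chi_z\mathbf 1_Y\|_2^2\le Cp\lambda^2$. By the Cauchy–Schwarz inequality,

$$\|a\mathbf 1_Y\|_1\le C\lambda^{-2}\int\|\chi_za\|_2\,\|\chi_z\mathbf 1_Y\|_2\,dz\le C\sqrt p\,\mathcal N(a).\tag{11}$$

Taking $Y=S$ and combining (8), (10) and (11), we obtain $\|y\|_1\le C\sqrt{p_0}(\|y\|_1+\lambda^2\eta)$. For $p_0$ small enough this yields

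$$\|y\|_1\le C\lambda^2\eta.\tag{12}$$

Now (9) with $z=0$ gives $\|\chi_0y\|_2\le C\lambda\eta$. On $Q_\ell\subset Q_\lambda$, the function $\chi_0w$ is bounded below by a positive absolute constant. The left side of (7) is therefore at most

$$CA\ell\theta+C(A\ell)^8(n+1)^72^{-n}.$$

The second term is at most $\varepsilon$ when $B$ is large enough. □

**Remark 1:** The square $Q_\ell$ has area $4\ell^2$, so the noise term in (7) amounts to a root-mean-square error $O(\theta)$ per unit area. If all event amplitudes exceed $2(C\ell\theta+\varepsilon)$, thresholding at $C\ell\theta+\varepsilon$ gives no misses and no false alarms in the cell.

**Theorem 2:** *Assume (A1)–(A3) and $X=\mathbb Z^2\cap\Omega$. Then Theorem 1 holds with $p_0$ replaced by any $p<1$, with $A,B,C$ depending also on $p$.*

**Proof:** Extend $y$ by zero to $\mathbb Z^2$, and write $D_sy(x)=y(x+s)-y(x)$. Inequalities (8)–(10) did not use sparsity, so they remain valid. Appendix A.IV shows that for $s\in\mathbb Z^2$ with $|s|_\infty<\ell$,

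$$\|\chi_zD_sy\|_2\le CA^{-1/2}\|\chi_zy\|_2+C\lambda\eta\,\chi_0(z).\tag{13}$$

Apply (11) with $Y=\mathbb Z^2$, then (13), then (10). This gives

$$\|D_sy\|_1\le CA^{-1/2}\|y\|_1+C\lambda^2\eta.$$

Each cell contains at least $(1-p)\ell^2$ grid points $x'$ without an event, and $y(x')\ge0$ at these points. For $x$ in the same cell, $y^-(x)\le|y(x')-y(x)|$. Averaging over $x'$ and summing over $x$,

$$\|y^-\|_1\le\frac1{(1-p)\ell^2}\sum_{|s|_\infty<\ell}\|D_sy\|_1\le\frac C{1-p}\big(A^{-1/2}\|y\|_1+\lambda^2\eta\big).$$

Take $A$ to be a large multiple of $(1-p)^{-2}$. Then (8) gives (12), with a constant depending on $p$, and the proof ends as before. □

**Remark 2:** Both proofs use sparsity only in the cells that meet $Q_R$. The rest of the field may be full of events.

## 5 Lower bounds

In this section $f$ is the power law (2), $X=\mathbb Z^2\cap Q_N$, and there is no noise. We consider estimating the amplitude at the origin from the readings in $Q_r$, for an integer $r\ge1$. This includes every $T$-round algorithm with $Tr_C\le r$, even one that knows the whole deployment.

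For a finitely supported sequence $a$ on $\mathbb Z^2$, write $(Fa)(x)=\sum_{x'}f(x-x')a(x')$. For $Z\subset\mathbb Z^2$ containing the origin, define

$$\begin{aligned}\Gamma(Z)&=\max\{h(0):\operatorname{supp}h\subset Z\cap Q_N,\ \|h\|_\infty\le1,\ Fh=0\text{ on }\mathbb Z^2\cap Q_r\}\\
&=\min\{\|Fa-\mathbf 1_{\{0\}}\|_{\ell_1(Z\cap Q_N)}:\operatorname{supp}a\subset\mathbb Z^2\cap Q_r\}.\end{aligned}\tag{14}$$

The two expressions agree by linear programming duality.

**Theorem 3:** *Fix $\alpha,\sigma>0$ and an integer $q\ge1$. There is a constant $C=C(\alpha,\sigma,q)$ such that the following hold for every $r\ge1$.*

1. *For all sufficiently large $N$, every estimator has error at least $e^{-Cr}$ on some configuration supported on $q\mathbb Z^2$.*
2. *On some configuration in $[0,1]^L$, every estimator has error at least $1/4$ if $\alpha\le2$ and $N\ge(Cr)^{18/\alpha}$. It has error at least $r^{2-\alpha}/C$ if $\alpha>2$ and $N$ is sufficiently large.*
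3. *Every estimator that is an affine function of the readings obeys the bounds of part 2, divided by $q^2$, on some configuration supported on a translate of $q\mathbb Z^2$.*

*For randomised estimators, parts 1 and 2 hold with probability at least $1/2$.*

**Proof:** Let $h$ attain the maximum in (14). The configurations $h^+$ and $h^-$ give identical readings in $Q_r$, and their amplitudes at the origin differ by $\Gamma(Z)$. Any estimator therefore errs by at least $\Gamma(Z)/2$ on one of them. Parts 1 and 2 follow from the bounds on $\Gamma(q\mathbb Z^2)$ and $\Gamma(\mathbb Z^2)$ in Appendix B.

An affine estimator with coefficient vector $a$ has error $\langle Fa-\mathbf 1_{\{0\}},\mathbf c^0\rangle$ plus a constant. One of the $q^2$ translates of $q\mathbb Z^2$ carries at least $\Gamma(\mathbb Z^2)/q^2$ of the $\ell_1(X)$ norm of $Fa-\mathbf 1_{\{0\}}$. Within this translate, place unit events first where that sequence is positive, and then where it is negative. The two errors differ by at least $\Gamma(\mathbb Z^2)/q^2$, which proves part 3. □

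**Remark 3:** A configuration on a translate of $\ell\mathbb Z^2$ is $(p,\ell)$-sparse whenever $p\ell^2\ge1$. Part 1 with $q=\ell$ thus shows that the dependence on $\varepsilon$ in Theorems 1 and 2 is optimal. Part 2 shows that Theorem 2 fails at $p=1$. We do not claim that the dependence on $\ell$ is optimal.

## 6 Radioactive source detection

Suppose that the sources lie at depth $\sigma$ below the sensor positions, and neglect attenuation. The inverse-square law is then (2) with $\alpha=2$. For unit sources on $q\mathbb Z^2\cap Q_N$, cutting off the influence at a fixed range changes the central reading by an amount of order $\log N$. By Theorem 3, no linear filter with a fixed number of hops can reach arbitrarily small error as the network grows. Theorems 1 and 2 show that WLP can.

Randomly placed sources will overfill some cells of a large network. The guarantee at a given cell nevertheless stays independent of $L$.

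**Corollary 4:** *Assume (A1)–(A3). Let the nodes host events independently, each with probability at most $p_0/8$. On a grid, any fixed bound $p'<1$ may be used instead, with constants depending on $p'$. For $\varepsilon,\varepsilon'\in(0,1/2]$, take*

$$\ell=\Big\lceil C\sqrt{\log\big(2\log(1/\varepsilon)/\varepsilon'\big)}\,\Big\rceil.$$

*Then, at any given cell with $Q_R\subset\Omega$, inequality (7) holds with probability at least $1-\varepsilon'$.*

**Proof:** Use $p=p_0$ in the first case and $p=(1+p')/2$ on the grid. A cell contains at most $4\ell^2$ nodes, and at most $\ell^2$ on the grid. By Hoeffding's inequality, it contains more than $p\ell^2$ events with probability at most $e^{-\ell^2/C}$. By Remark 2, only $O(n^2)=O(\ell^2\log^2(1/\varepsilon))$ cells matter. A union bound completes the proof. □

## 7 Conclusion

Scalable decentralised detection does not require events of limited influence. Under (A1)–(A3), locally sparse events in the interior of the field are recovered by a small linear program. The error above the noise level decays exponentially in the number of rounds. For power laws on a grid this order is optimal, and it requires both sparsity and a nonlinear estimator. Nodes near the boundary, events away from the sensor positions, and the best dependence on $\ell$ remain to be studied.

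## Appendix A

*Notations:* For a finitely supported sequence $a$ on points $x_j$, let $\hat a(\xi)=\sum_ja_je^{-\mathrm i\xi\cdot x_j}$. For a function $U$, let $\|U\|_X^2=\sum_{x\in X}|U(x)|^2$. Set $\omega_0=1/(15\rho)$. As in Section 4, $A$ is large, $n\ge6$, $\tau\le1$ and $Q_R\subset\Omega$.

### I. Preliminary: separated sets and the influence law

The first lemma collects classical inequalities of the types found in Ingham (1936) and Gröchenig (1992). We include proofs to make their uniformity explicit.

**Lemma 5:** *Let $X'\subset\mathbb R^2$ have mutual distances at least $1$, and let $a$ be finitely supported on $X'$.*

- *(a) $\|\hat a\|_{L^2(I)}\le C\|a\|_2$ for every unit square $I$.*
- *(b) $\int_{|\xi|>1}\hat f|\hat a|^2\ge\|a\|_2^2/C$. In particular, every finite matrix $(f(x_i-x_j))$ on $X'$ has smallest eigenvalue at least $1/C$.*
- *(c) Suppose every point of the plane is within $\rho$ of $X'$. Then $\|V\|_{L^2}\le6\rho\|V\|_{X'}$ for every $V\in L^2$ with $\hat V$ supported in $|\xi|\le\omega_0$.*

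**Proof:** Choose an absolute constant $t_0$ such that $\sum_{j\ne i}e^{-t_0|x_i-x_j|^2}\le1/2$ for all $i$. Expanding the square shows that, for every $\xi_0$,

$$\tfrac12\|a\|_2^2\le\frac1{4\pi t_0}\int|\hat a(\xi)|^2e^{-|\xi-\xi_0|^2/4t_0}d\xi\le\tfrac32\|a\|_2^2.$$

The upper bound gives (a). By (a), the region $|\xi-\xi_0|>r_0$ contributes at most $\|a\|_2^2/4$ for a large absolute constant $r_0$. Take $|\xi_0|=r_0+2$. Since $\hat f$ is bounded below on the remaining disc, (b) follows.

For (c), tile the plane by squares of side $3\rho$, and choose a point $x_I\in X'$ in the interior of each square $I$. For $x\in I$, Taylor's series gives

$$|V(x_I)-V(x)|\le\sum_{\beta\ne0}|\partial^\beta V(x)|(3\rho)^{|\beta|}/\beta!.$$

By Plancherel's theorem, the right side has $L^2$ norm at most $(e^{6\rho\omega_0}-1)\|V\|_{L^2}\le\|V\|_{L^2}/2$. The step function with values $V(x_I)$ has norm at most $3\rho\|V\|_{X'}$. □

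**Lemma 6:** *For real $\xi\ne0$, both $f$ and $\hat f$ extend holomorphically to the complex ball of radius $|\xi|/4$ about $\xi$. They are bounded there by $1$ and $\hat f(\xi/2)$, respectively. Consequently,*

$$\frac{|\partial^\beta f(\xi)|}{\beta!}\le\Big(\frac6{|\xi|}\Big)^{|\beta|},\qquad\frac{|\partial^\beta\hat f(\xi)|}{\beta!}\le\hat f(\xi/2)\Big(\frac6{|\xi|}\Big)^{|\beta|}.\tag{15}$$

**Proof:** On this ball, $\operatorname{Re}(\zeta\cdot\zeta)\ge(9/16-1/16)|\xi|^2\ge|\xi|^2/4$. Substitute $\zeta\cdot\zeta$ for the squared norm in (1). Cauchy's inequalities on the polydisc of radius $|\xi|/6$ give (15). □

### II. Preliminary: the windows and the far field

**Lemma 7:** *There are absolute constants $C_0,C_1$ such that the following hold with $\delta=(\pi+2C_0)/\lambda$.*

- *(a) If $|x-x'|_\infty\le\lambda$, then $|\chi_z(x)-\chi_z(x')|\le C\lambda^{-1}|x-x'|\chi_z(x')$.*
- *(b) $\chi_0\chi_z\le C_1\chi_0(z)$ everywhere, and $\|\chi_0\chi_z\|_X\le C\lambda\chi_0(z)$.*
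- *(c) The function $\Psi=w\chi_z/(C_1\chi_0(z))$ is of class $C^n$, is supported in $Q_R$, and satisfies*

$$0\le\Psi\le1,\qquad|\partial^\beta\Psi|\le\delta^{|\beta|}(\Psi+2^{-n})\quad\text{for }|\beta|\le n.\tag{16}$$

**Proof:** We have $\chi(t)=\frac32\int_{-1}^1(1-|s|)^2e^{\mathrm ist}ds$. Differentiate $k\ge1$ times and integrate by parts twice. This gives

$$|\chi^{(k)}(t)|\le Ck^2(1+t^2)^{-1}\le C_0^k\chi(t).$$

The case $k=1$ implies (a).

One of $|t|$ and $|t-s|$ is at least $|s|/2$. Hence $\chi(t)\chi(t-s)\le C\chi(s)(\chi(t)+\chi(t-s))$. Thus $\chi_0\chi_z$ is at most $C\chi_0(z)$ times a sum of four functions $\chi_{z'}$. Each of these is at most $1$ and has $\|\chi_{z'}\|_X\le C\lambda$. This proves (b).

For $|t|\le\pi/2$ and $k\le n$, the product rule gives

$$|(\cos^{n+1})^{(k)}(t)|\le(n+1)^k\cos^{n+1-k}t\le(2n+2)^k\max(\cos t,\tfrac12)^{n+1}.$$

These derivatives vanish at $\pm\pi/2$. Hence $\varphi\in C^n$ and $|\partial^\beta\varphi|\le(\pi/\lambda)^{|\beta|}(\varphi+2^{-n})$. Leibniz's rule and (b) now give (c). □

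For a polynomial $P(x)=\sum\gamma_\beta(x/R)^\beta$, write $\|P\|=\sum|\gamma_\beta|$.

**Lemma 8:** *The vector $(c_j^0)_{j\in J}$, with a suitable polynomial, is feasible for (6). If $\theta\le1$, there is a polynomial $P$ of degree at most $n$, with $\|P\|\le CR^5$, such that*

$$u(x)=\sum_{j\in J}h_jf(x-x_j)+P(x)\quad\text{satisfies}\quad|u(x_i)|\le2\eta\ \text{ for }x_i\in Q_R.\tag{17}$$

**Proof:** On $Q_R$, expand the far field as $\sum_{j\notin J}c_j^0f(x-x_j)=\sum_\beta\gamma^0_\beta(x/R)^\beta$. For $|\beta|\ge3$, inequality (15) and the separation of the nodes give

$$|\gamma_\beta^0|\le2^{-|\beta|}\sum_{|x_j|>12R}(12R/|x_j|)^3\le CR^22^{-|\beta|}.$$

Truncation at degree $n$ has error at most $CnR^22^{-n}\le R^42^{-n}$. This proves feasibility.

Let $P$ be the optimal polynomial minus this truncation. Subtracting the two sets of constraints gives (17). The terms of $P$ of degree at least three have total norm at most $2R^5$. The sum over $J$ in (17) is at most $CR^2$ in absolute value. So the part of $P$ of degree at most two is bounded by $CR^5$ at the nodes in $Q_R$.

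After division by $R$, these nodes form a $(3\rho/R)$-net of $Q_1$. Norms on polynomials of degree at most two are equivalent, and $R$ is large. The coefficients of that part are therefore also at most $CR^5$. □

From now on, fix $z$, let $\Psi$ be as in Lemma 7, and put

$$H_j=\Psi(x_j)h_j,\qquad U=\Psi u,\qquad M=\|U\|_X+\tau.$$

By Lemma 7(b) and (17),

$$C_1\chi_0(z)H=\chi_zy,\qquad C_1\chi_0(z)M\le C\lambda\eta\,\chi_0(z).\tag{18}$$

### III. Proof of inequality (9)

Let $g(\xi)=\hat f(\xi/2)+(1+|\xi|)^{-3}$. This function is radially decreasing and integrable, and $g\ge\hat f$. By (A2), $g\le C\hat f$ for $0<|\xi|\le5$.

The next lemma says that the window almost commutes with the influence operator, except at the lowest frequencies.

**Lemma 9:** *Let $K\ge24$ and $\omega=K\delta\le1$. There is a function $E\ge0$ such that*

$$|\hat U(\xi)-\hat f(\xi)\hat H(\xi)|\le g(\xi)E(\xi)\qquad\text{for }|\xi|\ge\omega,\tag{19}$$

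$$\|E\|_{L^2(I)}\le C(\|H\|_2/K+\tau)\qquad\text{for every unit square }I.\tag{20}$$

*The constant does not depend on $K$. If $X\subset\mathbb Z^2$, then $E$ is $2\pi\mathbb Z^2$-periodic.*

**Proof:** By (16) and integration by parts,

$$|\hat\Psi(\zeta)|\le8R^2\min\{1,(\delta/|\zeta|_\infty)^n\}.\tag{21}$$

The Fourier transform of $\Psi f(\cdot-x_j)$ at $\xi$ is

$$(2\pi)^{-2}e^{-\mathrm i\xi\cdot x_j}\int\hat\Psi(\zeta)e^{\mathrm i\zeta\cdot x_j}\hat f(\xi-\zeta)\,d\zeta.\tag{22}$$

Let $m=n-3$ and $T(\zeta)=\sum_{|\beta|<m}\partial^\beta\hat f(\xi)(-\zeta)^\beta/\beta!$. Replace $\hat f(\xi-\zeta)$ by $T(\zeta)$ in (22), multiply by $h_j$, and sum over $j\in J$. By Fourier inversion, the result is

$$\hat f(\xi)\hat H(\xi)+\sum_{1\le|\beta|<m}\frac{\mathrm i^{|\beta|}\partial^\beta\hat f(\xi)}{\beta!}\hat G_\beta(\xi),\qquad(G_\beta)_j=\partial^\beta\Psi(x_j)h_j.$$

To bound the error of this replacement, put $v=12|\zeta|_\infty/|\xi|$. By (15), the Taylor terms of degree $k$ total at most $\hat f(\xi/2)(k+1)2^{-k}v^k$. Sum over $k\ge m$ when $v\le1$, and over $k<m$ when $v>1$. In both cases,

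$$|\hat f(\xi-\zeta)-T(\zeta)|\le4\hat f(\xi/2)v^m+\hat f(\xi-\zeta)\mathbf 1_{\{v>1\}}.$$

By (21), $\int|\hat\Psi(\zeta)||\zeta|_\infty^md\zeta\le CR^2\delta^{m+2}$. Also $\int\hat f=4\pi^2$. The error for one source is therefore at most

$$CR^2\hat f(\xi/2)(12\delta/|\xi|)^m+CR^2(12\delta/|\xi|)^n\le CR^22^{-n}g(\xi).$$

Here we used $12\delta/|\xi|\le\frac12\min(1,|\xi|^{-1})$. Since $|J|\le CR^2$ and $|h_j|\le1$, the total error is at most $C\tau g(\xi)$.

It remains to treat $\Psi P$. On $Q_R$ we have $|\partial^\beta P|\le(n/R)^{|\beta|}\|P\|\le\delta^{|\beta|}\|P\|$. So the derivatives of $\Psi P$ of order $n$ are bounded by $2(2\delta)^n\|P\|$. Integration by parts gives

$$|\widehat{\Psi P}(\xi)|\le CR^7(2\delta/|\xi|_\infty)^n\le C\tau g(\xi).$$

By (15), inequality (19) now holds with

$$E=C\tau+\sum_{1\le|\beta|<m}(6/\omega)^{|\beta|}|\hat G_\beta|.$$

Finally, (16) gives $\|G_\beta\|_2\le\delta^{|\beta|}(\|H\|_2+CR2^{-n})$. Lemma 5(a) and the bound $\sum_{k\ge1}(k+1)(6/K)^k\le C/K$ give (20). □

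We now prove (9). Suppose that $K\ge24$ and $\omega=K\delta\le\omega_0$. The constants below do not depend on $K$ until we fix its value.

*Step 1. The readings control the low frequencies of $U$.*

Add points outside $Q_R$ to $X$, keeping mutual distances at least $1$, until no more can be added. The resulting set $X'$ satisfies the hypothesis of Lemma 5(c), and $\|U\|_{X'}=\|U\|_X$. Write $U=V+W$, where $\hat V=\hat U\mathbf 1_{\{|\xi|\le\omega_0\}}$.

Tile the frequency plane by unit squares $I$. The suprema of $g$ over the sets $I\cap\{|\xi|>\omega_0\}$ have sum at most $C$, because $g$ is radially decreasing and integrable. By (19), (20) and Lemma 5(a), every finitely supported $a$ on $X'$ satisfies

$$\Big|\sum_{x\in X'}\overline{a(x)}W(x)\Big|\le\int_{|\xi|>\omega_0}g\,(|\hat H|+E)\,|\hat a|\le C(\|H\|_2+\tau)\|a\|_2.$$

Hence $\|W\|_{X'}\le C(\|H\|_2+\tau)$. Lemma 5(c), applied to $V=U-W$, gives

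$$\|\hat U\|_{L^2(|\xi|\le\omega_0)}\le C(\|H\|_2+M).\tag{23}$$

This bound does not involve the size of $\hat f$ near the origin.

*Step 2. An energy identity.*

Fourier inversion gives

$$\operatorname{Re}\int\hat U\,\overline{\hat H}=4\pi^2\sum_jH_jU(x_j)\le4\pi^2\|H\|_2M.\tag{24}$$

We bound the integral from below on three regions.

On $|\xi|\le\omega$, we use $|\hat H|\le\|H\|_1$ and (23). The contribution is at least
$$-C(\|H\|_2+M)\,\omega\|H\|_1.$$

On $\omega<|\xi|\le\omega_0$, we divide (19) by $\hat f$ to obtain $|\hat H-\hat U/\hat f|\le CE$. Therefore

$$\operatorname{Re}(\hat U\,\overline{\hat H})\ge|\hat U|^2/\hat f-C|\hat U|E\ge-C|\hat U|E.$$

By (20) and (23), the contribution is at least $-C(\|H\|_2+M)(\|H\|_2/K+\tau)$.

On $|\xi|>\omega_0$, the integrand is at least $\hat f|\hat H|^2-gE|\hat H|$. By Lemma 5(a), Lemma 5(b) and (20), the contribution is at least
$$\|H\|_2^2/C-C\|H\|_2(\|H\|_2/K+\tau).$$

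Inserting the three bounds into (24) gives

$$\|H\|_2^2\le C_2(\|H\|_2+M)\big(K\delta\|H\|_1+\|H\|_2/K+M\big),$$

with $C_2$ independent of $K$. Fix $K=\max(24,4C_2)$, and take $A$ large enough that $K\delta\le\omega_0$. If $\|H\|_2>M$, we bound $\|H\|_2+M$ by $2\|H\|_2$ and absorb the term $\|H\|_2/K$. This gives

$$\|H\|_2\le C\lambda^{-1}\|H\|_1+CM,$$

which also holds when $\|H\|_2\le M$. Multiplying by $C_1\chi_0(z)$ and using (18) proves (9). □

### IV. Proof of inequality (13)

Apply Lemma 9 with $K=\sqrt A$. This is allowed for large $A$, and it gives $\ell\omega\le CA^{-1/2}$. Let $a$ be the restriction of $U$ to $\mathbb Z^2$. All grid points of $Q_R$ are nodes, so $\|a\|_2=\|U\|_X$. Poisson summation gives $\hat a(\xi)=\sum_k\hat U(\xi+2\pi k)$.

Let $\xi\in Q_\pi$ with $|\xi|\ge\omega$. Since $\hat H$ and $E$ are periodic, summing (19) gives

$$\Big|\hat a(\xi)-\hat H(\xi)\sum_k\hat f(\xi+2\pi k)\Big|\le E(\xi)\sum_kg(\xi+2\pi k)\le CE(\xi)\hat f(\xi).$$

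On $Q_\pi$ we have $\hat f\ge1/C$. Hence $|\hat H|\le C(|\hat a|+E)$ at these frequencies. At the remaining frequencies $|\xi|<\omega$, the multiplier of $D_s$ satisfies $|e^{\mathrm is\cdot\xi}-1|\le2\ell\omega$. Parseval's identity and (20) now give

$$\|D_sH\|_2\le CA^{-1/2}\|H\|_2+CM.$$

Multiply by $C_1\chi_0(z)$ and use (18). By Lemma 7(a),
$$\|D_s(\chi_zy)-\chi_zD_sy\|_2\le CA^{-1}\|\chi_zy\|_2,$$
and (13) follows. □

## Appendix B

We prove the bounds on $\Gamma$ used in Theorem 3. Constants here depend on $\alpha$, $\sigma$ and $q$.

### I. Events on $q\mathbb Z^2$

The argument uses the branch point of $\hat f$ at the origin, as in quantitative unique continuation for nonlocal operators (García-Ferrero and Rüland, 2020).

We need the two-constants theorem (Ransford, 1995). Suppose a holomorphic function is bounded by $M_1$ in a domain, and by $M_0\le M_1$ on a boundary arc. Then it is bounded by $M_0^\vartheta M_1^{1-\vartheta}$ wherever the harmonic measure of the arc is at least $\vartheta$.

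**Lemma 10:** *If $a$ is supported on $\mathbb Z^2\cap Q_r$ and $\|a\|_1=1$, then*
$$\kappa:=\sum_{x\in q\mathbb Z^2\setminus\{0\}}|Fa(x)|\ge e^{-Cr}.$$

**Proof:** We may assume $\kappa\le1$. The periodic function

$$\Phi(\xi)=q^{-2}\sum_{k\in\mathbb Z^2}(\hat f\hat a)(\xi+2\pi k/q)$$

is integrable over a period, and its Fourier coefficients are the values of $Fa$ on $q\mathbb Z^2$. It is continuous off $(2\pi/q)\mathbb Z^2$. Hence $|\Phi-Fa(0)|\le\kappa$ off that lattice.

Fix a real unit vector $v$ and put $t_0=1/(4q)$. We continue $t\mapsto\Phi(tv)$ from positive $t$ to the sector

$$t_0/2<|t|<4t_0,\qquad0<\arg t<3\pi/2,$$

and call the continuation $\widetilde\Phi$. By Lemma 6, the sum of the terms with $k\ne0$ is holomorphic in the whole disc $|t|\le1/q$. The term $k=0$ is continued by (3). Throughout the sector, $|\widetilde\Phi-Fa(0)|\le e^{Cr}$. The two-constants theorem therefore gives a constant $\vartheta>0$ with

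$$|\widetilde\Phi(-t)-Fa(0)|\le\kappa^\vartheta e^{Cr},\qquad t_0\le t\le2t_0.$$

We now use the identity $K_\mu(e^{\mathrm i\pi}t)=e^{-\mathrm i\pi\mu}K_\mu(t)-\mathrm i\pi I_\mu(t)$ (Olver et al., 2010, equation 10.34.2). It yields

$$\widetilde\Phi(-t)-\Phi(-tv)=-\mathrm i\pi e^{\mathrm i\pi\mu}q^{-2}C_{\alpha,\sigma}\,t^\mu I_\mu(\sigma t)\,\hat a(-tv).$$

Since $\mu>-1$, we have $I_\mu(\sigma t)>0$. Hence $|\hat a(-tv)|\le\kappa^\vartheta e^{Cr}$ on $[t_0,2t_0]$.

The entire function $t\mapsto\hat a(-tv)$ is bounded by $e^{Cr}$ for $|t|\le10$. Apply the two-constants theorem in this disc, slit along $[t_0,2t_0]$. As $v$ was arbitrary, $|\hat a(\xi)|\le\kappa^{\vartheta'}e^{Cr}$ for all real $|\xi|\le5$, with a constant $\vartheta'>0$. This region contains $Q_\pi$, so every entry of $a$ obeys the same bound. Thus $1\le(2r+1)^2\kappa^{\vartheta'}e^{Cr}$, which proves the lemma. □

The partial sums of $\kappa$ over $Q_N$ are continuous in $a$ and increase with $N$. By compactness of the unit sphere, they all exceed $e^{-Cr}/2$ once $N$ is large. Also $|Fa(0)|\le\|a\|_1$. So every $a$ supported in $Q_r$ satisfies

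$$\|Fa-\mathbf 1_{\{0\}}\|_{\ell_1(q\mathbb Z^2\cap Q_N)}\ge(1-\|a\|_1)^++\tfrac12e^{-Cr}\|a\|_1\ge\tfrac12e^{-Cr}.$$

Hence $\Gamma(q\mathbb Z^2)\ge e^{-Cr}/2$. □

### II. Arbitrary events, $\alpha\le2$

Let $\psi$ be smooth, radial and nonincreasing, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Put $\psi_D(x)=\psi(x/D)$ on $\mathbb Z^2$.

The number $(F\psi_D)(0)$ is continuous in $D$. It has order $D^{2-\alpha}$ if $\alpha<2$, and equals $2\pi\sigma^2\log D+O(1)$ if $\alpha=2$. For large $D$ there is therefore $D'\in[D,D^3]$ with $(F\psi_{D'})(0)=2(F\psi_D)(0)$.

Set $h_1=2\psi_D-\psi_{D'}$. Then $h_1(0)=1$ and $(Fh_1)(0)=0$. Also $|h_1|\le1$, because $0\le\psi_D\le\psi_{D'}\le1$. For $x\in\mathbb Z^2\cap Q_r$ and $D\ge r$, symmetry gives

$$\begin{aligned}2|(F\psi_D)(x)-(F\psi_D)(0)|&=\Big|\sum_{x'}f(x')\big[\psi_D(x'+x)+\psi_D(x'-x)-2\psi_D(x')\big]\Big|\\&\le Cr^2D^{-2}\sum_{|x'|\le3D}f(x')\le Cr^2D^{-\alpha/2}.\end{aligned}$$

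The same bound holds with $D'$ in place of $D$. Hence $|Fh_1|\le Cr^2D^{-\alpha/2}$ on $\mathbb Z^2\cap Q_r$.

By Lemma 5(b), there is $h_2$ supported on $\mathbb Z^2\cap Q_r$ with $Fh_2=Fh_1$ on that set and $\|h_2\|_2\le Cr^3D^{-\alpha/2}$. Taking $D=(C'r)^{6/\alpha}$ with $C'$ large makes this at most $1/3$. Then $h=\frac34(h_1-h_2)$ is admissible in (14) for $N\ge D^3$, and $h(0)\ge1/2$. Hence $\Gamma(\mathbb Z^2)\ge1/2$. □

### III. Arbitrary events, $\alpha>2$

Now $F$ is convolution with a summable sequence, whose Fourier series is bounded below by Lemma 5(b). Wiener's lemma states that the reciprocal of a nonvanishing absolutely convergent Fourier series is again absolutely convergent. Hence $\|a\|_1\le C\|Fa\|_{\ell_1(\mathbb Z^2)}$.

Let $a$ be supported in $Q_r$, and suppose that $\|Fa-\mathbf 1_{\{0\}}\|_{\ell_1(\mathbb Z^2)}\le1/2$. Then $\|a\|_1\le C$, and summing $Fa$ over the grid gives $\sum_xa(x)\ge1/C$.

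For $|x|\ge Kr$ and $x'\in Q_r$, we have $f(x-x')=f(x)(1+O(1/K))$. For a large constant $K$, it follows that $Fa(x)\ge f(x)/C$ whenever $|x|\ge Kr$. Summing over these points,

$$\|Fa-\mathbf 1_{\{0\}}\|_{\ell_1(\mathbb Z^2)}\ge r^{2-\alpha}/C.$$

With $C\ge2$, this also holds when the norm exceeds $1/2$.

Finally, the minimisers in (14) stay bounded as $N\to\infty$, because $\Gamma\le1$ and $F$ restricted to $\mathbb Z^2\cap Q_r$ is invertible. Passing to convergent subsequences and using Fatou's lemma gives $\liminf_{N\to\infty}\Gamma(\mathbb Z^2)\ge r^{2-\alpha}/C$. □
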